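\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\aup}{\alpha_{\uparrow}}
\newcommand{\adown}{\alpha_{\downarrow}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\Asup}{A^{\mathrm{sup}}}
\newcommand{\ql}{q^{\mathrm{low}}}
\newcommand{\qh}{q^{\mathrm{high}}}
\newcommand{\Bl}{B_H^{\mathrm{low}}}
\newcommand{\Bh}{B_H^{\mathrm{high}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Convergence Rate of the (1+1)-Evolution Strategy on Convex Quadratic Functions}
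\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The (1+1)-evolution strategy with success-based step-size adaptation is considered on $f(x)=g((x-x^*)^\top H(x-x^*))$, with $g$ strictly increasing and $H$ positive definite. Morinaga, Fukuchi, Sakuma, and Akimoto proved that its convergence rate is at most $\exp(-\Omega(L/\Tr(H)))$, where $L$ is the smallest eigenvalue of $H$. We give a short, self-contained proof of their theorem, including its explicit constant. One Gaussian integration by parts bounds the expected progress from below in terms of the success probability, at every step size. The drift of a smooth potential function then follows from one computation, with no case distinction on the step size. The proof needs no assumption on the dimension or on the spectrum of $H$, and it covers every target success probability below $1/2$.
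\end{abstract}

\section{Introduction}

\paragraph{Background}
The (1+1)-evolution strategy (ES) \cite{rechenberg,kern} minimizes a function on $\R^d$ using comparisons alone. It perturbs its search point by Gaussian noise and keeps the result if it is no worse. The step size grows after a success and shrinks after a failure. Convex quadratic functions are the basic test of this rule, since they model a smooth function near a nondegenerate minimum.

The main theorem of Morinaga, Fukuchi, Sakuma, and Akimoto \cite[Theorem~13]{mfsa21} shows that, on such a function, the logarithm of the distance to the optimum falls at a speed of order at least $L/\Tr(H)$. Here $H$ is the Hessian and $L$ is its smallest eigenvalue. The difficulty is that the step size can be arbitrarily small or large, and the expected progress vanishes at both extremes.

\paragraph{Related Work}
J\"agersk\"upper \cite{jag06,jag07} obtained runtime bounds on the sphere and on particular quadratic functions. Auger and Hansen \cite{ah13} proved linear convergence on positively homogeneous functions by Markov chain methods. Akimoto, Auger, and Glasmachers \cite{aag18} introduced a potential function that adds a step-size penalty to the logarithmic error. This approach was extended in \cite{ma19,aagm22}.

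The proof in \cite{mfsa21} uses such a potential. It estimates the success probability from both sides by concentration of a Gaussian quadratic form, and inverts the estimates to define three step-size regimes. It then bounds the drift in each regime and, separately, the variance. This takes eight lemmas and a corollary. It requires $\Tr(H^2)/\Tr(H)^2$ to be small and the target success probability to exceed $0.212$. The extension to strongly convex functions in \cite{mfsa22} follows the same plan.

The closest recent work is by He \cite{he26}, who treats the $1/5$ rule on smooth, possibly nonconvex functions. On quadratics, that work gives an expected hitting time with leading term $O(d\Cond(H)\log(1/\epsilon))$, where $\Cond(H)$ is the condition number. It contains an idea that is central here too: a large gradient at the candidate point turns success probability into expected progress, so no upper bound on the success probability is needed \cite[Lemma~4]{he26}. In \cite{he26} this is proved by a Gaussian coupling, for large step sizes and with an additive loss in the probability. The drift is again analyzed in three regimes.

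\paragraph{Contribution}
We derive the theorem of \cite{mfsa21} from two one-step inequalities, each valid in every state. The first is a form of He's principle for quadratics, with no threshold and no additive loss. It is proved by integration by parts, in which $\Tr(H)$ appears as the Laplacian of the objective. The second is an elementary lower bound on the success probability. Both involve the same weight, and we choose the potential function so that this weight also appears in its increment. The unwanted terms of the drift then cancel in pairs.

Step-size regimes, concentration estimates, couplings, and variance estimates are all absent. Beyond elementary calculus and probability, we use only the strong law for bounded martingale differences. The resulting bound has fewer hypotheses than that of \cite{mfsa21}, and its constant is at least as good.

\paragraph{Organization}
Section~\ref{sec:form} fixes the setting and Section~\ref{sec:lemmas} states the two inequalities. Section~\ref{sec:upper} proves the rate bound and deduces the statement of \cite{mfsa21}. Section~\ref{sec:disc} comments on the scope of the argument. The three lemmas are proved in Appendix~\ref{app}.

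\section{Formulation}\label{sec:form}

\subsection{Algorithm}

\begin{definition}
Fix $0<\adown<1<\aup$, $m_0\in\R^d$, and $\sigma_0>0$. Let $z_0,z_1,\dots$ be independent $\mathcal N(0,I)$ vectors. The (1+1)-ES on $f$ is the process
\[
(m_{t+1},\sigma_{t+1})=
\begin{cases}
(m_t+\sigma_tz_t,\ \aup\sigma_t)&\text{if } f(m_t+\sigma_tz_t)\le f(m_t),\\
(m_t,\ \adown\sigma_t)&\text{otherwise.}
\end{cases}
\]
The first alternative is a \emph{success}. The natural filtration of the process is $\{\mathcal F_t\}_{t\ge0}$.
\end{definition}

The adaptation strength and the target success probability are
\[
a=\log\frac{\aup}{\adown},\qquad p=\frac{\log(1/\adown)}{a}.
\]
Thus $\log\sigma_t$ changes by $a(1-p)$ after a success and by $-ap$ after a failure.

\subsection{Convergence Rate}

\begin{definition}
Let $x^*$ be the minimizer of $f$ and let $m_0\ne x^*$. The \emph{upper convergence rate} is $\exp(-\Asup)$, where
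\[
\Asup=-\limsup_{t\to\infty}\frac1t\log\frac{\norm{m_t-x^*}}{\norm{m_0-x^*}}.
\]
\end{definition}

All bounds on $\Asup$ below hold with probability one. As in \cite{mfsa21}, we pass from expectations to sample paths by the martingale strong law \cite{chow}, but we need only its bounded case. If $Y_t$ is $\mathcal F_{t+1}$-measurable and all $|Y_t|$ are bounded by one constant, then
\begin{equation}\label{eq:slln}
\frac1t\sum_{k<t}\bigl(Y_k-\E[Y_k\mid\mathcal F_k]\bigr)\to0\quad\text{almost surely.}
\end{equation}

\subsection{Problem}

\begin{definition}
Let $\mathcal Q_d$ consist of the functions $g((x-x^*)^\top H(x-x^*))$ on $\R^d$, with $g$ strictly increasing and $H$ symmetric positive definite. We write $L$ for the smallest eigenvalue of $H$ and $T=\Tr(H)$.
\end{definition}

The algorithm only compares function values, and it commutes with translations. In all proofs we may therefore take $f(x)=\frac12x^\top Hx$. Then
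\begin{equation}\label{eq:pl}
f(x)\ge\tfrac L2\norm x^2,\qquad \norm{\nabla f(x)}^2=x^\top H^2x\ge2Lf(x).
\end{equation}
Since $m_0\ne0$ and Gaussian distributions have no atoms, almost surely $m_t\neq0$ for all $t$.

\section{Lemmas}\label{sec:lemmas}

Fix a state $m\ne0$, $\sigma>0$, and let $x=m+\sigma z$ with $z\sim\mathcal N(0,I)$. The success probability and the relative progress are
\[
P=\Pr[f(x)\le f(m)],\qquad R=\max\Bigl\{1-\frac{f(x)}{f(m)},\,0\Bigr\}\in[0,1].
\]
We compare $\sigma$ with a reference step size $\hs$ by means of a weight $u$:
\[
\hs=\hs(m)=\frac{\sqrt{2Lf(m)}}{4T},\qquad u=\frac{\sigma}{\sigma+\hs}\in(0,1).
\]

The first lemma says that an average success yields relative progress of order at least $uL/T$, however large $\sigma$ is. See Appendix~\ref{app:progress} for the proof.

\begin{lemma}[Progress]\label{lem:progress}
In every state, $\displaystyle uP\le\frac{4T}{L}\,\E[R]$.
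\end{lemma}

The second says that the success probability is nearly $1/2$ when $u$ is small. See Appendix~\ref{app:success}.

\begin{lemma}[Success probability]\label{lem:success}
In every state, $\displaystyle \frac12-P\le\frac7{10}\,u$.
\end{lemma}

\section{Upper Convergence Rate Bound}\label{sec:upper}

Throughout this section, $p<1/2$.

\subsection{Potential Function}

The weight $u$ is the derivative of $\log(\sigma+\hs)$ with respect to $\log\sigma$. This suggests the following smooth counterpart of the piecewise potentials of \cite{aag18,ma19,mfsa21}.

\begin{definition}[Potential function]
Let
\[
V(m,\sigma)=M\log f(m)+\log\bigl(\sigma+\hs(m)\bigr)-\lambda\log\sigma,
\]
where
\[
M=\frac{4T}{L}(\aup-\adown),\qquad \lambda=\frac{10}{7}\cdot\frac{1-\adown}{a}.
\]
\end{definition}

Since $1-\adown\le\log(1/\adown)=ap$, we have $0<\lambda<1$. Hence $\sigma+\hs\ge\sigma^\lambda\hs^{1-\lambda}$, and \eqref{eq:pl} gives
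\begin{equation}\label{eq:Vlower}
V(m,\sigma)\ge M\log f(m)+(1-\lambda)\log\hs(m)\ge(2M+1-\lambda)\log\norm m-C,
\end{equation}
with a constant $C$ independent of the state.

\subsection{Expected Potential Decrease}

The coefficient $M$ is matched to Lemma~\ref{lem:progress}, and $\lambda$ to Lemma~\ref{lem:success}. As a result, one estimate covers the whole state space. See Appendix~\ref{app:drift}.

\begin{lemma}[Drift]\label{lem:drift}
There are uniformly bounded, $\mathcal F_{t+1}$-measurable random variables $Y_t$ with
\[
V(m_{t+1},\sigma_{t+1})-V(m_t,\sigma_t)\le Y_t,\qquad
\E[Y_t\mid\mathcal F_t]\le-\lambda a\bigl(\tfrac12-p\bigr).
\]
\end{lemma}

\subsection{Main Theorem}

\begin{theorem}[Upper convergence rate bound]\label{thm:main}
Let $d\ge1$, $f\in\mathcal Q_d$, and $p<1/2$. For every $m_0\ne x^*$ and $\sigma_0>0$, almost surely
\begin{equation}\label{eq:main}
\Asup\ge\frac{p\,(\frac12-p)}{1-p}\,
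\min\Bigl\{\frac{L}{21\,\aup\Tr(H)},\ \log\frac{\aup}{\adown}\Bigr\}>0.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:drift} and \eqref{eq:slln} give $\limsup_t V(m_t,\sigma_t)/t\le-\lambda a(\frac12-p)$ almost surely. By \eqref{eq:Vlower},
\begin{equation}\label{eq:raw}
\Asup\ge\frac{\lambda a\,(\frac12-p)}{2M+1-\lambda}.
\end{equation}
It remains to simplify the constant. Convexity of the exponential gives $\adown=e^{-pa}\le1-p+pe^{-a}$, so
\[
\frac{p}{1-\adown}\le\frac{1}{1-e^{-a}}=\frac{\aup}{\aup-\adown}=1+\frac1{e^a-1}\le1+\frac1a.
\]
Together with $\aup T/L\ge1$, this yields
\begin{align*}
\frac{p\,(2M+1-\lambda)}{\lambda a}
&=\frac7{10}\cdot\frac{p\,(2M+1)}{1-\adown}-\frac pa
\le\frac7{10}\Bigl(\frac{8\aup T}{L}+1+\frac1a\Bigr)-\frac pa\\
&\le\frac3{10}\cdot\frac{21\aup T}{L}+\Bigl(\frac7{10}-p\Bigr)\frac1a
\le(1-p)\max\Bigl\{\frac{21\aup T}{L},\frac1a\Bigr\}.
\end{align*}
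Substituting into \eqref{eq:raw} proves \eqref{eq:main}.
\end{proof}

The analysis of the algorithm is now complete. To confirm that \eqref{eq:main} contains \cite[Theorem~13]{mfsa21}, we recall the constant used there and compare the two. Let $\Phi$ be the standard normal distribution function, $\nu=\Tr(H^2)/T^2$, and $c_0=4/\sqrt{2\pi}$. Define
\begin{align*}
\Bh(q)&=\sup_{\epsilon>\sqrt{4\nu/(1-2q)}}\frac{2\Phi^{-1}(1-q-2\nu/\epsilon^2)}{1+\epsilon}
&&(0<q<\tfrac12),\\
\Bl(q)&=\inf_{\sqrt{2\nu/q}<\epsilon<1}\frac{2\Phi^{-1}(1-q+2\nu/\epsilon^2)}{1-\epsilon}
&&(2\nu<q<\tfrac12).
\end{align*}
Call a pair $(\ql,\qh)$ \emph{admissible} if
\[
2\nu<\ql<p<\qh<\tfrac12,\qquad c_0>\Bl(\ql)>\frac{\aup}{\adown}\Bh(\qh).
\]
For such a pair, put
\[
Q_H=\sup\bigl\{Q\in(0,\tfrac12):\Bh(Q)\ge\Bl(\ql)\bigr\},\qquad
w=\frac{L\,\Bh(\qh)}{2T}\bigl(c_0-\Bl(\ql)\bigr)Q_H.
\]
The constant of \cite{mfsa21} is the following supremum over admissible pairs:
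\[
B=\sup\ \min\{w/4,\,a\}\cdot\min\{p-\ql,\ \qh-p\}.
\]

\begin{corollary}[Theorem 13 of \cite{mfsa21}]\label{cor:source}
Let $f\in\mathcal Q_d$ with $d\ge4$ and
\[
8\nu<\min\bigl\{\Phi(1/\sqrt{2\pi})-\tfrac12,\ 1-\Phi(3/\sqrt{2\pi})\bigr\}.
\]
Suppose that $p$ lies in the domain of $\Bl$ and $\Bl(p)<c_0$. Then $\exp(-\Asup)\le\exp(-B/2)<1$ for all $m_0\ne x^*$ and $\sigma_0>0$. Moreover, for each $\kappa\ge1$,
\begin{equation}\label{eq:order}
\liminf_{d\to\infty}\ \inf_{f\in\mathcal Q_d,\ \Cond(H)\le\kappa}\
\frac{\Asup}{\min\{L/\Tr(H),\ \log(\aup/\adown)\}}>0.
\end{equation}
\end{corollary}

\begin{proof}
The definitions give $0<\Bh(q)\le2\Phi^{-1}(1-q)\le\Bl(q)$.

\emph{$B$ is positive.} An $\epsilon$ that witnesses $\Bl(p)<c_0$ also witnesses $\Bl(\ql)<c_0$ for $\ql$ slightly below $p$. Since $\Bh(q)\to0$ as $q\to1/2$, an admissible pair exists. For small $Q$, the choice $\epsilon=1/2$ gives $\Bh(Q)\ge\frac43\Phi^{-1}(1-Q-8\nu)>c_0$. Thus $Q_H$, $w$, and $B$ are positive.

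\emph{$B/2$ is at most the bound in \eqref{eq:main}.} Take an admissible pair and let $b=\Bl(\ql)$. We have $\Bh(\qh)<b/\aup$, $Q_H\le1/2$, and $b(c_0-b)\le c_0^2/4=2/\pi$. Hence
\[
\frac w4\le\frac{L}{8\pi\aup T}\le\frac{L}{21\aup T}.
\]
Also, $2\Phi^{-1}(1-\ql)\le b<c_0$ forces $\ql>\Phi(-\sqrt{2/\pi})>1/5$. Therefore
\[
\min\{p-\ql,\ \qh-p\}\le\min\{p-\tfrac15,\ \tfrac12-p\}\le\frac{p(1-2p)}{1-p}.
\]
Indeed, the last fraction is at least $\frac12-p$ for $p\ge1/3$, and it equals $p-p^2/(1-p)\ge p-\frac16$ for $p\le1/3$. The two displays and Theorem~\ref{thm:main} give $\Asup\ge B/2$.

Finally, by \eqref{eq:main}, the ratio in \eqref{eq:order} is at least $p(\frac12-p)/(21\aup(1-p))$ for every $d$ and every $f\in\mathcal Q_d$.
\end{proof}

In \cite{mfsa21}, \eqref{eq:order} is written with $\lim$; what is proved there, as here, is a positive lower bound for all large $d$. Our lower bound does not depend on $\kappa$. The parameters may also vary with $d$, provided that $\aup$ stays bounded and $p$ stays in a compact subset of $(0,1/2)$. The proof in \cite{mfsa21} needs this too, since it fixes $(\ql,\qh)$ before letting $d\to\infty$.

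\section{Discussion}\label{sec:disc}

\paragraph{Conclusion}
The rate bound of \cite{mfsa21} follows from two one-step inequalities and one drift computation. The argument applies to every positive definite $H$ in every dimension. It includes the classical $1/5$ rule, which lies outside the hypotheses of \cite{mfsa21}; for that rule the prefactor in \eqref{eq:main} is $3/40$.

\paragraph{Discussion}
Each omitted part of the earlier proof has a specific replacement. Lemma~\ref{lem:progress} pays for step-size increases with progress, which removes the upper bound on $P$. The common weight $u$ removes the three regimes. Bounding the increment of $V$ only from above, by a bounded variable, removes the variance estimate and the condition $d\ge4$.

The numerical constants are not optimized. Lemma~\ref{lem:progress} uses convexity, so the argument does not recover the nonconvex results of \cite{he26}. The bounds in the opposite direction in \cite{mfsa21,mfsa22} are separate theorems, and we neither use nor reprove them.

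\paragraph{Future Work}
The identity behind Lemma~\ref{lem:progress} holds for Gaussian distributions with any covariance matrix. It may therefore help in analyzing elitist strategies that adapt this matrix.

\appendix

\section{Proof}\label{app}

\subsection{Proof of Lemma~\ref{lem:progress}}\label{app:progress}

For a compactly supported Lipschitz vector field $F$, integration by parts against the density of $x\sim\mathcal N(m,\sigma^2I)$ gives Stein's identity \cite{stein}:
\[
\E[\dv F(x)]=\sigma^{-2}\,\E\langle F(x),x-m\rangle.
\]
Regard $R$ as a function of $x$, fix $s>0$, and take $F=\min\{R,s\}\nabla f$. This field is Lipschitz and vanishes outside the ellipsoid $\{f\le f(m)\}$. The level sets of $f$ are null, so $P=\Pr[R>0]$ and, almost everywhere, $\nabla\min\{R,s\}=-\ind{0<R<s}\nabla f/f(m)$. Since $\dv\nabla f=T$, the identity reads
\begin{equation}\label{eq:stein}
\E\Bigl[\ind{0<R<s}\frac{\norm{\nabla f(x)}^2}{f(m)}\Bigr]
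=\E\Bigl[\min\{R,s\}\Bigl(T+\frac{\langle\nabla f(x),m-x\rangle}{\sigma^2}\Bigr)\Bigr].
\end{equation}

On $\{R>0\}$, \eqref{eq:pl} gives $\norm{\nabla f(x)}^2/f(m)\ge2L(1-R)$. Markov's inequality gives $\Pr[0<R<s]\ge P-\E[R]/s$. So the left side of \eqref{eq:stein} is at least $2L\bigl(P-\E[R]/s-\E[R]\bigr)$.

By convexity, $\langle\nabla f(x),m-x\rangle\le f(m)-f(x)\le f(m)R$. So the right side is at most $\bigl(T+sf(m)/\sigma^2\bigr)\E[R]$. Hence
\[
2LP\le\Bigl(T+2L+\frac{2L}{s}+\frac{sf(m)}{\sigma^2}\Bigr)\E[R].
\]
For $s=\sigma\sqrt{2L/f(m)}$, each of the last two terms in parentheses equals $4T\hs/\sigma$. As $T+2L\le8T$, we obtain $2LP\le8T(1+\hs/\sigma)\E[R]=8T\,\E[R]/u$. \qed

\subsection{Proof of Lemma~\ref{lem:success}}\label{app:success}

Let $e=\nabla f(m)/\norm{\nabla f(m)}$ and $k=\sigma/\norm{\nabla f(m)}$. Write $z=\xi e+y$ with $y\perp e$. Then $\xi\sim\mathcal N(0,1)$ is independent of $y$, and $\E[y^\top Hy]=T-e^\top He$.

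A success means $\xi\le-\frac k2z^\top Hz$. The symmetry $z\mapsto-z$ and the inequality $\frac12z^\top Hz\le\xi^2e^\top He+y^\top Hy$ give
\begin{align*}
1-2P=\Pr\bigl[|\xi|<\tfrac k2z^\top Hz\bigr]
&\le\Pr\bigl[1<2k|\xi|\,e^\top He\bigr]+\Pr\bigl[|\xi|<2k\,y^\top Hy\bigr]\\
&\le2k\sqrt{2/\pi}\,\bigl(e^\top He+\E[y^\top Hy]\bigr)=2k\sqrt{2/\pi}\,T.
\end{align*}
For the first probability we used Markov's inequality with $\E|\xi|=\sqrt{2/\pi}$. For the second we conditioned on $y$ and used that the density of $|\xi|$ is at most $\sqrt{2/\pi}$.

By \eqref{eq:pl}, $kT\le\sigma/(4\hs)$. Since $\sqrt{2/\pi}<4/5$, it follows that $(\frac12-P)\hs\le\sigma/5$. Adding the trivial bound $(\frac12-P)\sigma\le\sigma/2$ and dividing by $\sigma+\hs$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $P$, $R$, and $u$ refer to iteration $t$, and put $\alpha=\sigma_{t+1}/\sigma_t\in\{\aup,\adown\}$. We have $f(m_{t+1})=(1-R)f(m_t)$. In particular $\hs(m_{t+1})\le\hs(m_t)$, so
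\[
\frac{\sigma_{t+1}+\hs(m_{t+1})}{\sigma_t+\hs(m_t)}\le1+u(\alpha-1).
\]
By $\log(1+r)\le r$, the increment of $V$ is therefore at most
\[
Y_t:=-MR+u(\alpha-1)-\lambda\log\alpha.
\]
This variable is $\mathcal F_{t+1}$-measurable, and it is uniformly bounded because $R,u\in[0,1]$.

Take all expectations conditionally on $\mathcal F_t$. Then $\E[\alpha-1]=(\aup-\adown)P-(1-\adown)$ and $\E[\log\alpha]=a(P-p)$. Inserting the definitions of $M$ and $\lambda$ gives
\[
\E[Y_t]=(\aup-\adown)\Bigl(uP-\frac{4T}{L}\E[R]\Bigr)
+\lambda a\Bigl(\frac12-P-\frac7{10}u\Bigr)
-\lambda a\Bigl(\frac12-p\Bigr).
\]
The first term is nonpositive by Lemma~\ref{lem:progress}, and the second by Lemma~\ref{lem:success}. \qed

\end{document}
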